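# Among Semilinear Parabolic PDEs, Only Linear and Burgers Equations Have Low-Complexity Solution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cole–Hopf formula writes the solution operator of the viscous Burgers equation as a short composition of linear maps and pointwise nonlinearities. This low-complexity structure has been used to explain the success of deep operator learning. We determine which equations $u_t=\Delta u+F(u,\nabla u)$, with analytic $F$ and in any dimension, share it near a constant equilibrium. Up to a substitution $u=\phi(w)$, they are the linear equations and the one-dimensional Burgers equation. For every other equation no finite formula exists, even at one terminal time. Moreover, stable networks of bounded depth with arbitrary smooth activations then need width superpolynomial in $\log(1/\varepsilon)$ to reach accuracy $\varepsilon$ on analytic data. Depth $O(\log\log(1/\varepsilon))$ always restores polylogarithmic width.

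## 1 Introduction

Operator learning replaces the solution operator of a partial differential equation (PDE) by a neural network placed between an encoder and a decoder. Finite smoothness of the operator does not make this efficient [9], so positive results need more structure. Chen, Wang and Yang [2] single out *low complexity*: the operator is a composition of a few layers, each consisting of a linear map followed by nonlinear functions of a few variables. Their generalization rate is governed by the number of these variables, with constants that depend on the number of layers. They apply this assumption to three linear equations and to one nonlinear equation, the viscous Burgers equation. There it comes from the Cole–Hopf formula [3, 7], which also underlies rates in [4].

This leaves a natural question:

*Which other nonlinear parabolic equations have a solution operator of this form?*

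Existing approximation theory does not decide it. The networks of Furuya, Taniguchi and Okuda [6] and of Schaeffer [15] emulate Picard iteration and have depth $O(\log^2(1/\varepsilon))$. The lower bounds in [9, 15] concern worst cases over classes of operators or of nonlinearities. The fixed-depth bound for ReLU networks [18] applies to every nonlinear smooth target, so it cannot distinguish the Burgers equation from any other.

The closest classifications come from integrable systems. Svinolupov [16] classified the one-dimensional second-order evolution equations with higher symmetries; see also [11]. Zakharov and Schulman [19] related additional conservation laws to the vanishing of interaction amplitudes on resonant manifolds. These theories start from an algebraic structure of the equation. A formula for one terminal time, built from arbitrary nonlocal linear maps, supplies no evident structure of that kind. To our knowledge, such a formula had not been excluded even for the Allen–Cahn equation.

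### 1.1 Our contributions

- We classify the scalar semilinear parabolic equations that have a finite formula. Either three nonlinear layers suffice or no finite number does. The surviving equations are the familiar integrable ones. What is new is that low complexity forces integrability.
- For all other equations we prove a depth separation, allowing a different smooth activation at every neuron. In particular, the low-complexity assumption of [2] fails for their Fourier discretizations when its nonlinear functions are smooth.
- We show that one nonzero resonant amplitude lets the solution operator compute products of matrices. We then use the rank method of Limaye, Srinivasan and Tavenas [10], which builds on [12]. The use of Taylor coefficients to bound smooth networks also appears in [13].

### 1.2 Organization

Section 2 gives the setting and the results. Section 3 applies them to standard PDEs, and Section 4 discusses limitations. The proofs are in the Appendix.

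## 2 Problem setup and main results

**Notations.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $[n]=\{1,\dots,n\}$ and $e_\xi(x)=e^{\mathrm i\xi\cdot x}$. The dot product on $\mathbb C^d$ is bilinear. The Fourier projection onto $|\xi|_\infty\le N$ is $\Pi_N$. On any torus, $X_\rho$ is the space of real, possibly vector-valued, functions with a bounded holomorphic extension to $|\operatorname{Im}x|_\infty<\rho$. It carries the supremum norm on that strip. Fréchet derivatives $D^j$ are extended complex-multilinearly.

### 2.1 Solution operators, formulas and networks

We consider
$$u_t=\Delta u+F(u,\nabla u)\quad\text{on }\mathbb T^d,\qquad u(0)=u_0. \tag{1}$$

**Assumption 1** (Analytic equation). The function $F(u,\zeta)$ is real-analytic near $(0,0)\in\mathbb R\times\mathbb R^d$, and $F(0,0)=0$.

Any positive viscosity and any constant equilibrium reduce to this case. Fix $T,\rho>0$ and $1\le p\le\infty$. Put $\mathcal X=X_\rho(\mathbb T^d)$, $\mathcal Y=L^p(\mathbb T^d)$ and $\Phi(u_0)=u(T)$.

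**Remark 1.** Let $W^j$ have the norm $\sum_\xi(1+|\xi|)^j|\hat u(\xi)|$. The map $u\mapsto F(u,\nabla u)$ is holomorphic near zero from $W^1$ to $W^0$. The linearized semigroup maps $W^0$ to $W^1$ with norm $O(t^{-1/2})$. By the implicit function theorem in $C([0,T];W^1)$, the operator $\Phi$ is bounded and holomorphic on a complex ball about zero in $W^1$.

**Assumption 2** (Analytic data). The input set $\Omega_{\mathcal X}$ is the ball of radius $R>0$ about zero in $\mathcal X$. The complex $\mathcal X$-ball of radius $2R$ lies in the ball of Remark 1.

Call an affine map between spaces of vector-valued analytic functions on tori *admissible* if it maps each $X_{\rho'}$ continuously into some $X_{\rho''}$. The two tori may have different dimensions. Examples are derivatives, Fourier multipliers of polynomial growth, analytic changes of variable, and integration over some of the variables.

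We say that $\Phi$ has a *formula with $k$ layers* if, near zero in $\mathcal X$,
$$\Phi=A_k\circ g_k\circ A_{k-1}\circ\dots\circ g_1\circ A_0. \tag{2}$$
Here each $A_i$ is admissible. Each $g_i$ is a map between Euclidean spaces, applied pointwise, and is analytic near the range that its argument has when $u_0=0$.

The discrete counterpart is the structure in [2, Assumption 7]. A *network* is a map
$$\Psi=D_{\mathcal Y}\circ G^k\circ\dots\circ G^1\circ E_{\mathcal X},\qquad G^i(a)=\big[g^i_j((V^i_j)^\top a)\big]_{j=1}^{\ell_i}. \tag{3}$$
The encoder $E_{\mathcal X}:\mathcal X\to\mathbb R^{\ell_0}$ and decoder $D_{\mathcal Y}:\mathbb R^{\ell_k}\to\mathcal Y$ are continuous and affine. The matrices $V^i_j$ have $d_{\max}$ columns, and $g^i_j\in C^\infty(\mathbb R^{d_{\max}})$. The *depth* is $k$ and the *width* is $\ell=\max_{1\le i\le k}\ell_i$.

A family of networks $\Psi_\varepsilon$, with $\varepsilon\to0$ possibly along a sequence, is a *stable approximation* if
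$$\sup_{\Omega_{\mathcal X}}\|\Psi_\varepsilon-\Phi\|_{\mathcal Y}\le\varepsilon,\qquad \sup_{\Omega_{\mathcal X}}\|D^j\Psi_\varepsilon\|\le\varepsilon^{-o(1)}\quad\text{for each fixed }j. \tag{4}$$

**Remark 2.** Condition (4) constrains only the whole map, not its weights. At bounded depth it holds if the dimensions, the weights, the encoder and decoder norms, and each derivative of the activations are bounded by $\varepsilon^{-o(1)}$. It cannot simply be dropped. Applying Kolmogorov's superposition theorem [8] to $\Pi_N\Phi\Pi_N$ and smoothing the resulting functions gives depth two and polylogarithmic width for every $F$.

### 2.2 Main results

Equation (1) is of *Cole–Hopf type* if an analytic substitution $u=\phi(w)$, with $\phi(0)=0$ and $\phi'(0)=1$, turns it into one of the constant-coefficient equations
$$w_t=\Delta w+c\cdot\nabla w+\mu w, \tag{L}$$
$$w_t=w_{xx}+(c+\beta w)w_x,\qquad d=1. \tag{B}$$

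**Theorem 1.** *Suppose Assumption 1 holds, and fix $T>0$. The following are equivalent.*

1. *Equation (1) is of Cole–Hopf type.*
2. *$\Phi$ has a formula with at most three layers.*
3. *$\Phi$ has a formula with finitely many layers.*
4. *For some $R$, $\Phi$ has a stable approximation with bounded $k$ and $d_{\max}$ and with width $(\log(1/\varepsilon))^{O(1)}$.*

The hard implication is the following lower bound.

**Theorem 2.** *Suppose Assumptions 1–2 hold and (1) is not of Cole–Hopf type. Then the widths $\ell_\varepsilon$ of every stable approximation with bounded $k$ and $d_{\max}$ satisfy*
$$\frac{\log\ell_\varepsilon}{\log\log(1/\varepsilon)}\longrightarrow\infty. \tag{5}$$

Slowly growing depth removes the obstruction.

**Theorem 3.** *Suppose Assumptions 1–2 hold. Then $\Phi$ has a stable approximation with $d_{\max}=2$, depth $O(\log\log(1/\varepsilon))$ and width $(\log(1/\varepsilon))^{O(1)}$.*

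#### Exact representations and random data

Exact representations need no stability hypothesis.

**Corollary 1.** *In the setting of Theorem 2, suppose that for infinitely many $N$ the map $\Pi_N\Phi\Pi_N$ agrees on $\Omega_{\mathcal X}$ with a network of width $\ell_N$, with $k$ and $d_{\max}$ bounded. Then $\log\ell_N/\log N\to\infty$.*

The lower bound also holds for the mean squared error used in [2]. Let $\gamma$ be the law of a real Fourier series whose sine and cosine coefficients at frequency $\xi$ are independent and uniform on $[-c_*e^{-2\rho|\xi|_1},c_*e^{-2\rho|\xi|_1}]$. Take $c_*>0$ so small that $\gamma$ is supported in $\Omega_{\mathcal X}$.

**Corollary 2.** *Theorem 2 remains true if (4) is replaced by two conditions: $\mathbb E_{u\sim\gamma}\|\Psi_\varepsilon(u)-\Phi(u)\|_{\mathcal Y}^2\le\varepsilon^2$, and each $\sup_{\Omega_{\mathcal X}}\|D^j\Psi_\varepsilon\|$ is bounded by a power of $\log(1/\varepsilon)$.*

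## 3 Explicit criteria for various PDEs

Put $\psi=\phi^{-1}$ and $a=\psi''/\psi'$. Substituting $w=\psi(u)$ in (L) and (B) shows that (1) is of Cole–Hopf type exactly when
$$F=a(u)|\zeta|^2+c\cdot\zeta+b(u)\quad\text{with }b'+ab\text{ constant},$$
or
$$d=1,\qquad F=a(u)\zeta^2+b(u)\zeta\quad\text{with }b''=ab'.$$

### 3.1 Viscous conservation laws

The equation $u_t+\operatorname{div}f(u)=\Delta u$ has a finite formula exactly when $f$ is affine, or $d=1$ and $f$ is quadratic. The Burgers example of [2] is therefore fragile. None of the following equations has a finite formula:
$$u_t+(u^2/2+\delta u^3)_x=u_{xx},\qquad u_t+uu_x=u_{xx}-\delta u\qquad(\delta\ne0),$$
$$u_t+uu_{x_1}=\Delta u\quad\text{on }\mathbb T^2.$$

### 3.2 Reaction–diffusion equations

The equation $u_t=\Delta u+b(u)$ has a finite formula only if $b$ is linear. Theorem 2 thus applies to the Allen–Cahn and Fisher–KPP equations in every dimension.

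### 3.3 Viscous Hamilton–Jacobi equations

Let $H(0)=0$. The equation $u_t+H(\nabla u)=\Delta u$ has a finite formula exactly when $H$ is a multiple of $|\zeta|^2$ plus a linear function. Anisotropic quadratic Hamiltonians are excluded. So is the discounted equation $u_t+|\nabla u|^2+\delta u=\Delta u$ with $\delta\neq0$.

## 4 Limitations and discussions

Theorem 2 gives no explicit rate in (5). It does not exclude bounded depth with width polynomial in $1/\varepsilon$, and it is not a lower bound on the number of training samples. Width counts neurons, whether or not their parameters are shared.

The proof differentiates the network many times, so merely Lipschitz functions $g^i_j$ are not covered. Systems, quasilinear equations and other boundary conditions are also left open.

## References

1. D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.
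2. K. Chen, C. Wang, H. Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227.
3. J. D. Cole. On a quasi-linear parabolic equation occurring in aerodynamics. *Quart. Appl. Math.* 9, 1951.
4. B. Deng, Y. Shin, L. Lu, Z. Zhang, G. E. Karniadakis. Approximation rates of DeepONets for learning operators arising from advection–diffusion equations. *Neural Networks* 153, 2022.
5. C. Foias, J.-C. Saut. Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4, 1987.
6. T. Furuya, K. Taniguchi, S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151.
7. E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* 3, 1950.
8. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
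9. S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
10. N. Limaye, S. Srinivasan, S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
11. A. G. Meshkov, V. V. Sokolov. Integrable evolution equations with constant separant. arXiv:1302.6010.
12. N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
13. D. Rolnick, M. Tegmark. The power of deeper networks for expressing natural functions. arXiv:1705.05502.
14. A. A. Rosly, K. G. Selivanov. On amplitudes in self-dual sector of Yang–Mills theory. *Phys. Lett. B* 399, 1997.
15. H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
16. S. I. Svinolupov. Second-order evolution equations with symmetries. *Russian Math. Surveys* 40, 1985.
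17. L. G. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12, 1983.
18. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
19. V. E. Zakharov, E. I. Schulman. Degenerative dispersion laws, motion invariants and kinetic equations. *Physica D* 1, 1980.

## A Appendix

### A.1 Proofs of the main theorems

#### Proof of Theorem 1

The implication $2\Rightarrow3$ is trivial, and $4\Rightarrow1$ follows from Theorem 2.

*$1\Rightarrow2$.* In case (L), compose $\phi^{-1}$, the linear semigroup and $\phi$.

In case (B), let $w_0=\phi^{-1}(u_0)$ have mean $\bar w$, and let $U$ be the mean-zero primitive of $w_0-\bar w$. Let $\mathcal K$ be the periodic heat kernel at time $T$. The Cole–Hopf formula reads
$$w(T,x)=\frac{\int_{\mathbb T}\mathcal K(x-y+(c+\beta\bar w)T)\,e^{\beta U(y)/2}\,w_0(y)\,dy}{\int_{\mathbb T}\mathcal K(x-y+(c+\beta\bar w)T)\,e^{\beta U(y)/2}\,dy}.$$
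The first layer applies $\phi^{-1}$. The second acts on $\mathbb T^2$ and forms both integrands, which are analytic functions of $(\cos(x-y),\sin(x-y),\bar w,U(y),w_0(y))$. After integration in $y$, the third layer divides and applies $\phi$.

*$3\Rightarrow4$.* Starting from $\rho_0=\rho$, choose $\rho_i>0$ successively with two properties. First, $A_{i-1}:X_{\rho_{i-1}}\to X_{2\rho_i}$ is continuous. Second, $g_i$ is bounded, holomorphic and Lipschitz, with values in $X_{2\rho_i}$, on a complex $X_{2\rho_i}$-neighborhood of its argument at $u_0=0$.

Trigonometric interpolation of degree $N$ differs from the inclusion $X_{2\rho_i}\to X_{\rho_i}$ by $O(e^{-c'N})$ in norm, for some $c'>0$. Insert it after each $g_i$ in (2). For large $N$, the resulting map is holomorphic on a fixed complex ball and is within $O(e^{-c'N})$ of $\Phi$ there. Cauchy's estimates give stability on a smaller ball.

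This map is a network of width $N^{O(1)}$. Its neurons are the components of $g_i$ at the grid points, extended by smooth cutoffs. Take $N\asymp\log(1/\varepsilon)$. ∎

#### Proof of Theorem 2

We construct a chain of resonances whose highest-order pole detects paths in a layered graph. We then recover this pole from one derivative of $\Phi$ and compare ranks.

**Step 1: Interaction coefficients.** Let $\mu u+c\cdot\zeta$ be the linear part of $F$, and set
$$\sigma(\xi)=\mu+\mathrm ic\cdot\xi-\xi\cdot\xi,\qquad F_q(\xi_1,\dots,\xi_q)=D^qF(0)[(1,\mathrm i\xi_1),\dots,(1,\mathrm i\xi_q)].$$
For frequencies $\xi_j\in\mathbb C^d$ and a nonempty index set $S$, put $\xi_S=\sum_{j\in S}\xi_j$ and
$$\omega_S=\sum_{j\in S}\sigma(\xi_j)-\sigma(\xi_S)=(|S|-1)\mu+2\sum_{\{j,j'\}\subset S}\xi_j\cdot\xi_{j'}.$$
The last sum is over two-element subsets. Define $J_{\{j\}}=1$ and, for $|S|\ge2$,
$$\mathcal A_S=\sum_{\pi}F_{|\pi|}\big((\xi_B)_{B\in\pi}\big)\prod_{B\in\pi}J_B,\qquad J_S=\frac{\mathcal A_S}{\omega_S}, \tag{6}$$
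where $\pi$ runs over partitions of $S$ into at least two blocks. These are symmetric rational functions of the frequencies in $S$. We also write $\omega(\xi_1,\dots,\xi_q)$, and likewise for $\mathcal A$ and $J$. They are the usual coefficients of a formal linearization; compare [5, 19].

Unrolling (6) writes $J_S$ as a sum over rooted trees with leaf set $S$ in which each internal vertex has at least two children. Identify a vertex with its set $B$ of leaves. An internal vertex contributes $1/\omega_B$ times a symbol of $F$ evaluated at the total frequencies of its children.

Let $Z_q=\{\omega=0\}\subset\mathbb C^{qd}$ for $q\ge2$. The quadratic part of $\omega$ has rank $qd$, whereas that of a reducible quadratic has rank at most two. Checking $\mu+2\xi_1\xi_2$ directly, we find that $\omega$ is irreducible unless $(q,d,\mu)=(2,1,0)$.

The sum map $Z_q\to\mathbb C^d$ is onto. To reach $K$, take $(z\mathbf e,K-z\mathbf e,0,\dots,0)$, with $\mathbf e$ the first unit vector, and solve a quadratic equation for $z$.

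For $q\ge3$, the denominators of $\mathcal A(\xi_1,\dots,\xi_q)$ involve only proper subsets of the frequencies. Hence $\mathcal A$ restricts to a rational function on $Z_q$. The next lemma is proved in Section A.2.

**Lemma 1.** *If (1) is not of Cole–Hopf type, then $\mathcal A|_{Z_q}\not\equiv0$ for some $q\ge3$.*

**Step 2: A chain of resonances.** Fix such a $q$ and an integer $r\ge1$. Take disjoint sets $\{0\},I_1,\dots,I_r$ with $|I_i|=q-1$. Put
$$S_i=\{0\}\cup I_1\cup\dots\cup I_i,\qquad I=S_r,\qquad m=|I|.$$
Choose distinct $a_i,b_i\in I_i$. Let $\vartheta$ be a complex square root of $\mu$ if $\mu\ne0$, and let $\vartheta=1$ otherwise. Then $\vartheta^{-2}\omega_S(\vartheta\eta)$ has integer coefficients as a polynomial in $\eta$.

**Lemma 2.** *There are $\eta_j\in\mathbb Q^d$, $j\in I$, such that the following hold at $\xi=\vartheta\eta$.*

- *(a) For $|S|\ge2$, $\omega_S=0$ exactly when $S$ is one of $S_1,\dots,S_r$.*
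- *(b) Each $\mathcal A_i:=\mathcal A(\xi_{S_{i-1}},(\xi_j)_{j\in I_i})$ is finite and nonzero.*
- *(c) For each $i\ge1$, the first coordinates of $\xi_{S_{i-1}},\xi_{S_i},\xi_{a_i},\xi_{b_i}$ are distinct and nonzero.*

*Proof.* For disjoint nonempty $S$ and $B$,
$$\omega_{S\cup B}=\omega_S+\omega(\xi_S,(\xi_j)_{j\in B}). \tag{7}$$
The required equalities are therefore $H_i:=\omega(\xi_{S_{i-1}},(\xi_j)_{j\in I_i})=0$. Solve them successively for the first coordinate of $\eta_{b_i}$, in which they are linear. All the $\eta_j$ become rational functions over $\mathbb Q$ of the remaining, free, coordinates.

Each of the finitely many other requirements says that a rational function of the free coordinates is nonzero. Rational points are Zariski dense, so it suffices to check these requirements at one complex point. Take the free coordinates algebraically independent over the countable field $\mathbb F$ generated by $\mathrm i$, $\vartheta$ and the Taylor coefficients of $F$.

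Suppose inductively that $K=\xi_{S_{i-1}}$ has algebraically independent coordinates over $\mathbb F$. Then $(K,(\xi_j)_{j\in I_i})$ has transcendence degree $qd-1$, so it is a generic point of $Z_q$. This proves (b). Since the sum map is onto, $\xi_{S_i}$ again has algebraically independent coordinates.

As a polynomial in $(\xi_j)_{j\in I_i}$, $H_i$ is irreducible over $\mathbb C$. Indeed, its quadratic part has rank $(q-1)d\ge3$ unless $q=3$ and $d=1$. In that case
$$H_i=2\big[(\xi_{a_i}+K)(\xi_{b_i}+K)+\mu-K^2\big],\qquad K^2\ne\mu.$$
Our point is a generic zero of $H_i$ over the field generated by $\mathbb F$ and the earlier frequencies. So any polynomial of degree at most two over that field which vanishes at our point is a constant multiple of $H_i$. In particular, no nonconstant affine polynomial vanishes there. This proves (c), and also that $\xi_S\ne0$ for every nonempty $S$.

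For (a), suppose $\omega_S=0$ and $|S|\ge2$. Write $S=S'\cup B$ with $S'\subset S_{i-1}$ and $\emptyset\ne B\subset I_i$. As a polynomial in the frequencies of $I_i$, $\omega_S$ is a constant multiple of $H_i$.

If $B\ne I_i$, the constant is zero. This forces $|B|=1$ and $\xi_{S'}=0$ with $S'\ne\emptyset$, which is impossible. If $B=I_i$, the constant is one. The linear terms then give $\xi_{S'}=\xi_{S_{i-1}}$, so $S=S_i$. ∎

From now on $n$ is a large integer. Constants $C$ and $O(\cdot)$ may depend on all fixed data, including $r$, but not on $n$ or on the labels introduced below. The explicit exponents of $n$ in Steps 3 and 4 do not depend on $r$, which is essential in Step 6.

**Step 3: The highest pole detects paths.** For $y\in[n]$ put
$$x_i(y)=n^{6(i\bmod2)}(y+n^3y^2).$$
A *labeling* assigns an element $y_0\in[n]$ to the index $0$ and a pair in $[n]^2$ to each of $a_i$ and $b_i$. All other indices have one fixed label. The labeling is a *path* if there are $y_1,\dots,y_r$ such that both $a_i$ and $b_i$ carry $(y_{i-1},y_i)$ for every $i$.

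At step $i$, let $K,K',\alpha,\alpha'$ be the first coordinates of $\eta_{S_{i-1}},\eta_{S_i},\eta_{a_i},\eta_{b_i}$. If $a_i$ carries $(y,z)$ and $b_i$ carries $(y',z')$, set
$$\delta_{a_i}=\frac{(K'-\alpha')x_i(z)-(K-\alpha')x_{i-1}(y)}{\alpha-\alpha'},\qquad \delta_{b_i}=\frac{(K'-\alpha)x_i(z')-(K-\alpha)x_{i-1}(y')}{\alpha'-\alpha}.$$
Set $\delta_0=x_0(y_0)$, and $\delta_j=0$ for the remaining indices. Each $\delta_j$ is $O(n^{11})$ and depends only on the label of $j$. Define
$$\eta_j(s)=\eta_j+(s^2\delta_j+s^3)\mathbf e.$$

**Lemma 3.** *There is $\varrho\ne0$, independent of $n$, such that for large $n$ and every labeling*
$$\lim_{s\to0}s^{3r}J_I(\vartheta\eta(s))=\varrho\,\mathbf 1_{\rm path}.$$

*Proof.* Write $\delta_S=\sum_{j\in S}\delta_j$, and let a superscript $1$ denote the first coordinate. For $i\ge1$,
$$\omega_{S_i}(\vartheta\eta(s))=2\vartheta^2\big(L_is^2+(|S_i|-1)\eta^1_{S_i}s^3\big)+\text{terms of degree}\ge4, \tag{8}$$
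where
$$L_i=\eta^1_{S_i}\delta_{S_i}-\sum_{j\in S_i}\eta_j^1\delta_j.$$

We claim that all $L_i$ vanish exactly for paths. Suppose that $L_{i-1}=0$ and $\delta_{S_{i-1}}=x_{i-1}(v)$. This holds for $i=1$ with $v=y_0$. Put
$$c_0=(K'-\alpha)(K'-\alpha'),\quad c_1=(K'-\alpha)(K-\alpha'),\quad c_2=(K'-\alpha')(K-\alpha).$$
By Lemma 2(c) these are nonzero, and so is $c_1-c_2=(\alpha-\alpha')(K'-K)$. Substitution gives
$$(\alpha-\alpha')L_i=c_0\big(x_i(z)-x_i(z')\big)-c_1\big(x_{i-1}(y)-x_{i-1}(v)\big)+c_2\big(x_{i-1}(y')-x_{i-1}(v)\big).$$
After clearing fixed denominators, the right side is a combination of $1,n^3,n^6,n^9$ with integer coefficients of size $O(n^2)$. For large $n$ it therefore vanishes exactly when
$$z=z',\qquad c_1(y-v)=c_2(y'-v),\qquad c_1(y^2-v^2)=c_2(y'^2-v^2).$$
If $y\ne v$, dividing the last two equations gives $y=y'$ and then $c_1=c_2$, a contradiction. Thus $L_i=0$ exactly when $y=y'=v$ and $z=z'$. In that case $\delta_{S_i}=x_i(z)$, and the claim follows by induction.

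Now use the tree expansion of $J_I$. By Lemma 2(a), only the vertices $S_1,\dots,S_r$ can produce poles at $s=0$. By (8), $\omega_{S_i}$ vanishes to order three if $L_i=0$, and to order two otherwise. A pole of order $3r$ thus requires a path, and a tree that contains every $S_i$.

Such a tree amounts to choosing, for each $i$, a tree whose leaves are the elements of $I_i$ and the single block $S_{i-1}$. By (7), the sum over these choices factors at $s=0$. The limit for a path is
$$\varrho=\prod_{i=1}^r\frac{\mathcal A_i}{2\vartheta^2(|S_i|-1)\eta^1_{S_i}}\ne0.\qquad∎$$

**Step 4: Recovering the pole from $\Phi$.** The frequencies above need not be integers, or even real. We reach them by extrapolation from large integer frequencies. Recovering a leading coefficient by interpolation is a standard device [1].

**Lemma 4.** *Let $n$ be large and $M=n^{155}$. Suppose $\|D^m\Psi(0)-D^m\Phi(0)\|\le e^{-M^9}$. Then, for $(\theta,s)$ in a set of size $(M+1)^2$, there are complex linear functionals $\lambda^{\theta,s}$ and complex inputs $\varphi_j^{\theta,s}$ such that for every labeling*
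$$\Big|\mathbf 1_{\rm path}-\sum_{\theta,s}\lambda^{\theta,s}\big(D^m\Psi(0)[(\varphi_j^{\theta,s})_{j\in I}]\big)\Big|\le e^{-M}. \tag{9}$$
*The functionals do not depend on the labeling, and $\varphi_j^{\theta,s}$ depends on it only through the label of $j$.*

*Proof.* Let $\Theta$ be a common denominator of all $\eta_j$ and $\delta_j$. It can be chosen independently of $n$. For $|S|\ge2$,
$$\omega_S(\theta\eta(s))=(|S|-1)\mu+\theta^2p_S(s).$$
Here $p_S$ has degree exactly six, and its coefficients lie in $\Theta^{-2}\mathbb Z$ and are $O(n^{22})$. So only $O(n^{154})$ distinct polynomials in $(\theta,s)$ occur, over all $S$ and all labelings. Let $Q(\theta,s)$ be the product of their $m$-th powers.

A tree has fewer than $m$ internal vertices. Hence, for every labeling,
$$P(\theta,s)=Q(\theta,s)\,J_I(\theta\eta(s))$$
is a polynomial of degree at most $M$ in each variable.

Each factor of $Q(\vartheta,s)$ is $\vartheta^2$ times a nonzero element of $\Theta^{-2}\mathbb Z[s]$. Its lowest term $Q_*s^v$ therefore has $|Q_*|\ge e^{-M}$. By Lemma 3, $v\ge3r$, and the coefficient of $s^{v-3r}$ in $P(\vartheta,s)$ is $Q_*\varrho\mathbf 1_{\rm path}$.

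Apply Lagrange interpolation to $P$ on the grid
$$\theta\in\{\Theta,2\Theta,\dots,(M+1)\Theta\},\qquad s\in\{M,\dots,2M\}.$$
The nodes are distinct integers of size $O(M)$. So the coefficients of the Lagrange polynomials, like the values of $Q$ on the grid, are at most $e^{CM\log M}$. We obtain
$$\mathbf 1_{\rm path}=\sum_{\theta,s}c_{\theta,s}J_I(\theta\eta(s)),\qquad |c_{\theta,s}|\le e^{CM\log M}, \tag{10}$$
with coefficients independent of the labeling.

At a grid point, $\xi_j=\theta\eta_j(s)$ lies in $\mathbb Z^d$ and equals $\theta s^3(\mathbf e+o(1))$. Thus $|\xi_j|\le CM^4$, and $\omega_S\ge M^6$ for $|S|\ge2$.

Differentiate the solution at time $t$ with respect to the data, at zero, in the directions $e_{\xi_j}$, $j\in S$. The result is $\tilde J_S(t)\prod_{j\in S}e^{t\sigma(\xi_j)}e_{\xi_j}$. Here $\tilde J_{\{j\}}=1$ and, for $|S|\ge2$,
$$\tilde J_S'+\omega_S\tilde J_S=\sum_\pi F_{|\pi|}\big((\xi_B)_{B\in\pi}\big)\prod_{B\in\pi}\tilde J_B,\qquad \tilde J_S(0)=0.$$
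All the symbols and all $J_B$ are bounded by $M^C$. Subtracting (6) and inducting on $|S|$ gives
$$|\tilde J_S(t)-J_S|\le M^Ce^{-M^6t},\qquad 0\le t\le T.$$

Now take
$$\varphi_j^{\theta,s}=e^{-T\sigma(\xi_j)}e_{\xi_j},\qquad \lambda^{\theta,s}(f)=c_{\theta,s}\sum_{|\xi|\le M^5}\hat f(\xi).$$
With $\Phi$ in place of $\Psi$, the summand in (9) is $c_{\theta,s}\tilde J_I(T)$. Also $\|\varphi_j^{\theta,s}\|_{\mathcal X}\le e^{CM^8}$. By (10), the left side of (9) is at most
$$e^{CM\log M}\big(e^{-TM^6}+e^{CM^8-M^9}\big)\le e^{-M}.\qquad∎$$

**Step 5: Derivatives of shallow networks have small rank.** The rank measure below, its analysis, and the test tensor of Step 6 are those of [10]. We include the argument in the form needed for smooth neurons.

Let $k\ge1$ bound the depth, and fix an integer $h\ge1$. Define $r_0=2$ and $r_{\kappa+1}=4hr_\kappa^2$, and use $r=r_k$ in the preceding steps. Let $n=2^\nu$. For $i=1,\dots,r$ put
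$$w_i=\begin{cases}\lfloor\nu/\sqrt2\rfloor&\text{if }w_1+\dots+w_{i-1}\le0,\\-\nu&\text{otherwise.}\end{cases}$$
All partial sums lie in $[-\nu,\nu]$.

Give the index $a_i$ the alphabet $\{0,1\}^{|w_i|}$, and give every other index a one-letter alphabet. A *tensor on* $B\subset I$ is a complex function of one letter for each index in $B$. Arrange it as a matrix, with rows indexed by the letters with $w_i>0$ and columns by those with $w_i<0$. Its *relative rank* is
$$\operatorname{rr}=\frac{\text{rank}}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.$$
This quantity is at most one, subadditive, and multiplicative for products of tensors on disjoint sets.

Let $\|B\|$ be the number of indices $a_i$ in $B$. Suppose $x$ of them have $w_i>0$ and $y$ have $w_i<0$, with $x+y\ge1$. Then $|x^2-2y^2|\ge1$, so $|x/\sqrt2-y|\ge1/(2\|B\|)$. Bounding the rank by the shorter side of the matrix gives
$$\operatorname{rr}\le Cn^{-1/(4\|B\|)}\quad\text{for every tensor on }B. \tag{11}$$

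**Lemma 5.** *Let $\Psi$ be a network of depth at most $k$ and width $\ell$. For any linear functional $\lambda$ and any complex inputs $\psi_j(\chi)$ indexed by letters, the tensor $\lambda\big(D^m\Psi(0)[(\psi_j(\chi_j))_{j\in I}]\big)$ has relative rank at most $C\ell^kn^{-h}$. The constant depends only on $m$, $k$ and $d_{\max}$.*

*Proof.* For a scalar function $f$ of the input, let $\partial_Sf$ be the tensor $D^{|S|}f(0)[(\psi_j(\chi_j))_{j\in S}]$. We show by induction on $\kappa$ that
$$\operatorname{rr}(\partial_Sf)\le C\ell^\kappa n^{-h}$$
whenever $f$ is an affine function of the outputs of layer $\kappa$ and $\|S\|\ge r_\kappa$. For $\kappa=0$, the function $f$ is affine in the input and $|S|\ge2$, so the tensor vanishes.

Consider a neuron $g(f_1,\dots,f_{d_{\max}})$ in layer $\kappa+1$, and let $\|S\|\ge r_{\kappa+1}$. By the chain rule, its tensor is a linear combination of at most $C$ products $\bigotimes_{B\in\pi}\partial_Bf_{j(B)}$, where $\pi$ is a partition of $S$.

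If some block has $\|B\|\ge r_\kappa$, apply the induction hypothesis to it and bound the other factors by one. Otherwise at least $r_{\kappa+1}/r_\kappa=4hr_\kappa$ blocks have $1\le\|B\|<r_\kappa$. Then (11) bounds the relative rank of the product by $Cn^{-h}$. Summing over at most $\ell$ neurons completes the induction. ∎

**Step 6: Conclusion.** Given letters $\chi_1,\dots,\chi_r$ for $a_1,\dots,a_r$, concatenate those with $w_i>0$ into one string and those with $w_i<0$ into another. Let $\mathcal W(\chi)=1$ if one string is a prefix of the other, and $\mathcal W(\chi)=0$ otherwise. The matrix of $\mathcal W$ contains an identity submatrix as large as its shorter side.

Read the letters in order. As long as the two strings agree, the unmatched remainder after $i$ letters has length $|w_1+\dots+w_i|\le\nu$, so it takes at most $n$ values. The next letter either causes a mismatch or determines the next remainder. Recording these transitions, and padding with zeros, gives matrices $\Gamma_i(\chi_i)\in\{0,1\}^{n\times n}$ with
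$$\mathcal W(\chi)=\sum_{y_0,\dots,y_r\in[n]}\ \prod_{i=1}^r\Gamma_i(\chi_i)_{y_{i-1}y_i}.$$

Now let $\Psi_\varepsilon$ be a stable approximation. An $m$-fold finite difference with step $\tau=\varepsilon^{1/(m+1)}$, together with (4), gives
$$\|D^m(\Psi_\varepsilon-\Phi)(0)\|\le C\big(\varepsilon\tau^{-m}+\tau\varepsilon^{-o(1)}\big)\le\varepsilon^{1/(m+2)}$$
for small $\varepsilon$. Let $n$ be the largest power of two with $M^{10}=n^{1550}\le\log(1/\varepsilon)$. Then Lemma 4 applies for small $\varepsilon$.

Multiply the expression in (9) by the product over $i$ of the entry of $\Gamma_i(\chi_i)$ at the label of $a_i$, and sum over all labelings. The first term becomes $\mathcal W(\chi)$. By multilinearity, the second becomes a sum $\mathcal W'$ of $(M+1)^2$ tensors of the form in Lemma 5.

The entries of $\mathcal W-\mathcal W'$ are at most $n^{4r+1}e^{-M}$. The identity submatrix of $\mathcal W$ has size at most $n^r$, so the corresponding submatrix of $\mathcal W'$ is invertible for large $n$. The two sides of the matrix differ by a factor of at most $n$. Therefore
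$$n^{-1/2}\le\operatorname{rr}(\mathcal W')\le Cn^{310}\,\ell_\varepsilon^k\,n^{-h}.$$
It follows that
$$\liminf_{\varepsilon\to0}\frac{\log\ell_\varepsilon}{\log\log(1/\varepsilon)}\ge\frac{h-311}{1550\,k}.$$
Since $h$ is arbitrary, (5) holds. ∎

#### Proof of Theorem 3

Let $\Psi$ be the Taylor polynomial of degree $N$ of $\Phi\circ\Pi_N$ at zero. The projection $\Pi_N$ is a contraction of $W^1$, and $\|u-\Pi_Nu\|_{W^1}$ is exponentially small on $\Omega_{\mathcal X}$. Assumption 2 and Cauchy's estimates then give (4) for some $N=O(\log(1/\varepsilon))$.

By induction on $j$, the term of degree $j$ in the solution with data $\Pi_Nu_0$ is a linear combination of the functions
$$t^{a}e^{(b\mu-\lambda)t}e_\xi(x+ct),$$
with integers $0\le a<j$, $1\le b\le j$, $0\le\lambda\le dj^2N^2$ and $|\xi|_\infty\le jN$. For $j\le N$ there are $N^{O(1)}$ such functions. Products convolve their coefficients, while the gradient and the Duhamel integral act linearly. So $N$ Picard steps, truncated at degree $N$, compute all Fourier coefficients of $\Psi(u_0)$ from those of $\Pi_Nu_0$ by a real arithmetic circuit of size $N^{O(1)}$.

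We now use the depth reduction of [17]. A polynomial of degree at most $N$ with a circuit of size $s$ also has a circuit of size $(sN)^{O(1)}$ with $O(\log N)$ layers, each consisting of unrestricted linear combinations and products of two factors. Carrying values forward by identity neurons turns this circuit into a network with $d_{\max}=2$. ∎

#### Proofs of the corollaries

The maps $\Pi_N\Phi\Pi_N$ converge exponentially to $\Phi$ on $\Omega_{\mathcal X}$. By Cauchy's estimates, each of their derivatives is bounded uniformly in $N$. Corollary 1 thus follows from Theorem 2.

For Corollary 2, let $u\in\operatorname{supp}\gamma$ and let $\tau$ be small. Restricting the first $O(\log^d(1/\tau))$ random coefficients to intervals of relative length comparable to $\tau$ shows that
$$\gamma\{v:\|v-u\|_{\mathcal X}\le\tau\}\ge\exp\big(-C\log^{d+1}(1/\tau)\big).$$
Choose $\log(1/\tau)=(\log(1/\varepsilon))^{1/(d+2)}$. For small $\varepsilon$, the ball then contains a point where the error is at most $\tau$. The bound on the first derivative makes the error at $u$ at most $\sqrt\tau$.

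The support of $\gamma$ contains a ball about zero in $X_{2\rho}$. On a sufficiently small such ball, the networks form a stable approximation with accuracy $\sqrt\tau$. Theorem 2 applies, and $\log\log(1/\sqrt\tau)\asymp\log\log(1/\varepsilon)$. ∎

### A.2 Equations with vanishing resonant amplitudes

*Proof of Lemma 1.* Assume $\mathcal A|_{Z_q}\equiv0$ for all $q\ge3$. We show that (1) is of Cole–Hopf type.

**Normalization.** As in [14], introduce commuting variables $\tau_j$ with $\tau_j^2=0$. Recursion (6) says precisely that
$$\sum_{S\ne\emptyset}J_S\prod_{j\in S}\tau_je^{t\sigma(\xi_j)}e_{\xi_j} \tag{12}$$
solves (1). Under a substitution $u=\phi(w)$ we therefore have
$$J^u_S=J^w_S+\sum_{|\pi|\ge2}\phi^{(|\pi|)}(0)\prod_{B\in\pi}J^w_B.$$
Multiplying by $\omega_S$ shows that $\mathcal A|_{Z_q}$ is unchanged.

The equation for $w$ has nonlinearity $(\phi''|\zeta|^2+F(\phi,\phi'\zeta))/\phi'$. Choose $\phi$ to solve the analytic ODE
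$$2d\,\phi''+(\phi')^2\Delta_\zeta F(\phi,0)=0,\qquad\phi(0)=0,\quad\phi'(0)=1.$$
We may then assume that $\Delta_\zeta F(u,0)\equiv0$. This has the following consequence.

$(*)$ *If $\omega(\xi_1,\dots,\xi_q)$ is irreducible and $F_q$ vanishes on $Z_q$, then $F_q=0$.*

Indeed, $\omega$ divides $F_q$. Both are affine in each vector $\xi_j$, and $\omega$ depends on every $\xi_j$. So $F_q=C_0\omega$ for a constant $C_0$. Set all $\xi_j=\xi$ and take the Laplacian in $\xi$ at zero. The normalization gives $C_0=0$.

**The quadratic part when $d\ge2$ or $\mu\ne0$.** Suppose $F_2\ne0$. The variety $Z_2$ is irreducible, and by $(*)$, $F_2$ does not vanish identically on it. Both the sum map and the first projection $Z_2\to\mathbb C^d$ are dominant. Hence a general point $(\xi_1,\xi_2)\in Z_2$, with $K=\xi_1+\xi_2$, has three properties:

- $K\ne0$ and $F_2(\xi_1,\xi_2)\ne0$.
- $F_2(K,\cdot)$ is not identically zero on the hyperplane $\mu+2K\cdot\xi_3=0$.
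- Neither $(\mu,\xi_1)$ nor $(\mu,\xi_2)$ is a multiple of $(\mu,K)$.

The last property is automatic if $\mu\ne0$. If $\mu=0$, it is an open condition satisfied by two orthonormal vectors. It ensures that $\omega_{\{1,3\}}$ and $\omega_{\{2,3\}}$ are not identically zero on the hyperplane.

Choose $\xi_3$ on the hyperplane so that these two quantities and $F_2(K,\xi_3)$ are nonzero. By (7), the resulting point lies in $Z_3$. There $\omega_{\{1,2\}}\mathcal A$ is regular and equals $F_2(\xi_1,\xi_2)F_2(K,\xi_3)\ne0$. This contradicts $\mathcal A|_{Z_3}\equiv0$. Hence $F_2=0$.

**The quadratic part when $d=1$ and $\mu=0$.** After normalization it has the form $\alpha u^2/2+\beta u\zeta$. The line $s(2,2,-1)$ lies in $Z_3$, and along it
$$\mathcal A=-\tfrac38\alpha^2s^{-2}+O(s^{-1})\qquad(s\to0).$$
Hence $\alpha=0$.

**Higher-order terms.** In both cases, the Taylor polynomial $F^0$ of $F$ of degree two defines an equation (L) or (B). Its amplitudes $\mathcal A^0$ vanish on $Z_q$ for all $q\ge3$. This is clear for (L). For (B) with $\beta\ne0$, the solution (12) equals
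$$\frac2\beta\,\partial_x\log\Big(1+\sum_j\frac{\beta}{2\mathrm i\xi_j}\tau_je^{t\sigma(\xi_j)}e_{\xi_j}\Big).$$
So the only denominators of $J^0$ are the $\xi_j$, and $\mathcal A^0=\omega J^0$ vanishes on $Z_q$.

If $F\ne F^0$, let $q\ge3$ be least with $F_q\ne0$. By (6), $\mathcal A=\mathcal A^0+F_q$ at order $q$. Thus $F_q$ vanishes on $Z_q$, contradicting $(*)$. Therefore $F=F^0$. ∎
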